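# Optimal Training without Adaptivity using Scale Invariant Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2022a) asked whether a non-adaptive method can train as quickly and robustly as an adaptive one. They proposed a recipe consisting of a scale invariant architecture, SGD with weight decay, and optional relative clipping. Their guarantees are insensitive to scale but polynomial in the inverse accuracy. We show that the same recipe can be *optimal among all first order methods*, adaptive or not.

Write the $d$ unknowns of a convex problem as the output of one scale invariant attention layer, and train its scores with constant learning rate $\eta$ and weight decay $\lambda$. If $\frac12<\eta\lambda<1$, relative accuracy $\epsilon$ is reached in $O(d\log\frac1\epsilon)$ steps, plus a term logarithmic in the initialization scale. This matches the Nemirovski–Yudin lower bound, and it involves no smoothness constant, Lipschitz constant or condition number. With noisy gradients the sample complexity is optimal up to logarithms. The threshold $\frac12$ is sharp. For small $\eta\lambda$, squaring the activation gives $\tilde O(d^2\log^2\frac1\epsilon)$ steps. The layer has $(d/\epsilon)^{O(d)}$ tokens, so these results concern steps and samples and give no saving in memory.

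## 1 Introduction

Adaptive optimizers are usually preferred to SGD because no single step size suits all directions and all stages of training. Li et al. (2022a) showed that scale invariance and weight decay remove part of this difficulty: rescaling the loss or the initialization costs only logarithmically many extra steps. Two difficulties remain. Their attainable gradient norm is of order $\sqrt{\eta\lambda}$, and their argument does not address ill conditioning. The following examples show what a constant step size lacks and how an architecture can supply it.

> **Example 1.1.** Let $L(w)=c|w-y^*|$ on $[0,1]$. Gradient descent stays on a grid of spacing $\eta c$. To come within $\epsilon$ of every possible $y^*$ it needs $\eta c=O(\epsilon)$, and it then takes $\Omega(1/\epsilon)$ steps. Bisection takes $O(\log\frac1\epsilon)$ steps without knowing $c$.

> **Example 1.2.** For the same loss, spread points $v_i$ evenly over $[0,1]$ and write
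> $$w=\frac{\sum_i\mathrm{ReLU}(x_i)\,v_i}{\sum_i\mathrm{ReLU}(x_i)}.$$
> Start from equal scores $x_i$ and suppose $y^*>\frac12$. A gradient step adds a positive multiple of $v_i-\frac12$ to $x_i$. If the scores are small, roughly the left half become negative and never receive a gradient again, so the step bisects the interval. If the scores are large, little happens until weight decay has made them small.

Example 1.2 suggests a stronger form of the question of Li et al. (2022a):

*Can SGD with constant hyperparameters, on an ordinary scale invariant layer, be as fast as the best first order method?*

We answer it affirmatively for convex losses. Each part of the recipe has its own role.

1. *The attention layer stores cutting planes.* Its active tokens fill a convex set that contains the near-optimal points. The gradient is measured against the shape of this set, which removes the effect of conditioning.
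2. *Weight decay forces cuts.* It lowers the parameter norm until a step is long enough to switch off a constant fraction of the active set.
3. *Clipping limits overshoot.* It bounds the norm increase caused by a steep gradient, which saves one logarithmic factor.

Our contributions are the following.

- In Section 4.1 we prove that for $\eta\lambda\in(\frac12,1)$ the recipe has the oracle complexity of the center of gravity method. We also show that this fails for every $\eta\lambda\le\frac12$.
- In Section 4.2 we treat small $\eta\lambda$, the range used in practice. With a squared ReLU, the attainable error is exponentially small in $1/(d\eta\lambda)$.
- In Section 4.3 we show that minibatch SGD needs $\tilde O(d+d\sigma^2/\epsilon^2)$ samples. For noiseless Gaussian regression, batch size one and $\tilde O(d)$ samples suffice, whatever the covariance.

## 2 Related Work & Background

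**Adaptive Methods & Cutting Plane Methods.** On nonsmooth convex losses, the standard guarantees for adaptive methods such as AdaGrad and Shampoo are polynomial in $1/\epsilon$ (Duchi et al., 2011; Gupta et al., 2018). Separations between Adam and SGD, such as that of Jin et al. (2026), keep the parametrization fixed.

The center of gravity method (Levin, 1965; Newman, 1965) needs $O(d\log\frac1\epsilon)$ gradients. On the cube this is optimal, even for randomized methods (Nemirovski and Yudin, 1983; Braun et al., 2017). Nearly linear oracle complexity at high accuracy is impossible with nearly linear memory (Marsden et al., 2022; Chen and Peng, 2023). Our minibatch bound has the form that Marsden et al. (2025) obtain with a stochastic cutting plane method. We use their observation that noise only needs to be controlled in the direction of the optimum.

With a squared ReLU, our dynamics resemble the analytic center method. Its classical analysis is polynomial in $1/\epsilon$ (Goffin et al., 1996), unless old cuts are dropped (Atkinson and Vaidya, 1995). SGD cannot drop cuts, so Section 4.2 needs a different argument.

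**Scale Invariance & Reparametrization.** Scale invariance is known to tune a scalar learning rate automatically (Arora et al., 2019; Li et al., 2022a). With weight decay it acts like a scalar RMSprop (Lyu et al., 2022). The large steps that follow a fall in norm are usually studied as a cause of loss spikes (Li et al., 2026), whereas here they produce the progress.

Reparametrized gradient descent can imitate mirror descent (Amid and Warmuth, 2020; Li et al., 2022b; Ghai et al., 2022), with rates polynomial in $1/\epsilon$. Our squared update is a multiplicative update of this kind, and it is also close to the universal portfolio of Cover (1991). Abbe and Sandon (2020) make SGD emulate an algorithm by wiring that algorithm into the network. Our layer contains no such circuit, and its values may be drawn at random.

### 2.1 Preliminary

We write $a_+=\max\{a,0\}$ and $\ln_+a=(\ln a)_+$. The closed Euclidean ball is $\mathbb B(z,r)$. We use five classical facts.

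**(F1)** *(John.)* Every convex body in $\mathbb R^d$ has an affine image $K$ with $\mathbb B(0,1)\subset K\subset\mathbb B(0,d)$.

**(F2)** *(Borell, 1974.)* There is an absolute $A_0\ge1$ such that $(\mathbb Ea^4)^{1/4}\le A_0\,\mathbb E|a|$ for every affine function $a$ and every log-concave distribution.

**(F3)** *(Kannan et al., 1995.)* Under the uniform distribution on a convex body $D\subset\mathbb R^n$, every affine $a$ satisfies $\sup_D|a|\le(n+2)(\mathbb Ea^2)^{1/2}$.

**(F4)** *(Brascamp and Lieb, 1976.)* Under a density $e^{-U}$ on a convex set with $\nabla^2U\succ0$, we have $\mathrm{Var}\langle u,y\rangle\le\mathbb E[u^\top(\nabla^2U)^{-1}u]$.

**(F5)** *(Borell, 1975; Brascamp and Lieb, 1976.)* Let $\varphi$ be a density on a convex subset of $\mathbb R^d$ with $\varphi^{-1/(d+3)}$ convex. Then each one-dimensional marginal $\psi$ has $\psi^{-1/4}$ convex on its support, and so is unimodal.

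## 3 Methods

We minimize a loss $L$ over a convex body $K\subset\mathbb R^d$.

### 3.1 The Scale Invariant Architecture

Fix tokens $v_1,\dots,v_N\in K$ and $p\in\{1,2\}$. The trainable parameter is a score vector $x\in\mathbb R^N$, and the output is
$$w(x)=\frac{\sum_i(x_i)_+^p\,v_i}{\sum_i(x_i)_+^p}.$$
For $p=1$ this is one row of the scale invariant attention of Li et al. (2022a), with the values frozen and the scores trained directly.

The tokens only need to be evenly spread. An affine change of coordinates, applied to $K$, $L$ and the tokens together, does not change the training of $x$. So we assume throughout that $K$ is positioned as in (F1).

**Definition 3.1.** Partition $\mathbb R^d$ into a grid of cubes of side $h\le\frac12$. The tokens are *$h$-regular* if, for some $n>0$, every cube contains at most $(1+h)n$ tokens and every cube inside $K$ contains at least $(1-h)n$.

The cube centers that lie in $K$ are $h$-regular. By the Chernoff bound, so are sufficiently many independent uniform points of $K$, with probability $0.99$. In both cases $N=(d/h)^{O(d)}$ suffices.

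### 3.2 Training Algorithm: SGD+WD with Relative Clipping

Let $g_t$ be a possibly stochastic subgradient of $L$ at $w_t=w(x(t))$. With the convention $\mathrm{ReLU}'(0)=0$, backpropagation gives
$$(\nabla_t)_i=\frac{p\,x_i(t)^{p-1}\,\mathbf 1[x_i(t)>0]}{\sum_j x_j(t)_+^p}\,\langle g_t,v_i-w_t\rangle. \tag{1}$$
We use the optimizer of Li et al. (2022a) without change.

> **Algorithm 1.** Input: $x(0)$, learning rate $\eta$, weight decay $\lambda$, clipping factor $C\in[1,\infty]$. For $t=0,1,\dots$:
> $$\kappa_t=\min\Big\{1,\ \sqrt{2C\lambda/\eta}\;\frac{\|x(t)\|}{\|\nabla_t\|}\Big\},\qquad x(t+1)=(1-\eta\lambda)\,x(t)-\eta\kappa_t\nabla_t.$$

The choice $C=\infty$ means no clipping. Put
$$\alpha=\eta\lambda,\qquad\beta=1-\alpha,\qquad\Delta_t=\eta\kappa_t\nabla_t,\qquad m_t=\|x(t)_+\|^2.$$
By (1), $\Delta_t$ is orthogonal to both $x(t)$ and $x(t)_+$. Hence
$$\|x(t+1)\|^2=\beta^2\|x(t)\|^2+\|\Delta_t\|^2,\qquad\|\Delta_t\|^2\le2C\alpha\|x(t)\|^2,\qquad m_{t+1}\ge\beta^2m_t. \tag{2}$$
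The middle relation is an equality on clipped steps. The last follows from $\langle x(t+1),x(t)_+\rangle=\beta m_t$, and it shows that $w_t$ is always defined.

## 4 Theoretical Analysis

Our analysis has two main features.

1. The dependence on the initialization scale and the learning rate is through the additive term
$$R=\ln_+\frac{\|x(0)\|^2}{\eta\epsilon}.$$
2. The loss enters only through the following condition, which holds for as long as all iterates are suboptimal.

**Definition 4.1.** Let $0<r\le\frac12$ and $\epsilon>0$. A run of $T$ steps is *$(r,\epsilon)$-separated* if there is a translate $Y\subset K$ of $rK$ such that
$$\langle g_t,w_t-y\rangle\ge\epsilon\qquad\text{for all }y\in Y\text{ and }0\le t<T.$$

Suppose $L$ is convex on a neighborhood of $K$. Let $y^*$ minimize it over $K$, and put $L^*=L(y^*)$ and $V=\max_KL-L^*$. On $Y=y^*+r(K-y^*)$ the loss is at most $L^*+rV$. So for exact subgradients and $0<\epsilon\le V$,
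$$\min_{t<T}L(w_t)>L^*+\epsilon\quad\Longrightarrow\quad\text{the run is }\Big(\frac{\epsilon}{2V},\frac\epsilon2\Big)\text{-separated}. \tag{3}$$

### 4.1 Convergence with Strong Weight Decay

**Theorem 4.2.** Let $p=1$ and $\eta\lambda\in(\frac12,1)$. Let $x_i(0)=f_0(v_i)$ for an affine $f_0$ that is positive on $K$, such as a positive constant. There is a constant $A$, depending only on $\eta\lambda$ and $C$, with the following property. If the tokens are $h$-regular with $h\le r/(Ad^6)$ and $C<\infty$, then every $(r,\epsilon)$-separated run has length
$$T\le A\Big(d\ln\frac1r+R\Big).$$
If instead $C=\infty$, and $|\langle g_t,w_t-y\rangle|\le G$ for all $y\in K$ and $t<T$, then
$$T\le A\Big(d\ln\frac1r\,\ln\frac{2dG}\epsilon+\Big|\ln\frac{\|x(0)\|^2}{\eta\epsilon}\Big|\Big).$$

Combining this with (3) gives our main result.

**Corollary 4.3 (Optimality of GD+WD).** In the setting of Theorem 4.2, take $C<\infty$, $0<\epsilon\le V$ and $r=\epsilon/(2V)$. For every convex $L$, exact subgradients produce an iterate with $L(w_t)\le L^*+\epsilon$ within
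$$O\Big(d\ln\frac{2V}{\epsilon}+R\Big)\ \text{ steps}.$$

The first term is the optimal oracle complexity of convex optimization. The setting $\eta\lambda=\frac34$, $C=4$ works for every loss, dimension and training budget. Making the loss steeper in some unknown directions affects the bound only through $\ln V$.

*Proof sketch of Theorem 4.2.* The active tokens are those in a convex set $D_t\supset Y$, and their scores are the values of an affine function. We show that two nonnegative affine functions on a convex body form an angle of at most $60^\circ$ in $L^2$, in every dimension. A step that turns the scores by more than this must therefore remove a constant fraction of $D_t$. A step that turns them by $60^\circ$ or less at most doubles the norm before weight decay is applied. When $\eta\lambda>\frac12$, such steps lower the norm geometrically, so they cannot continue for long. Appendix C gives the proof. ∎

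The same angle explains why the threshold cannot be lowered.

**Proposition 4.4.** Let $p=1$, $\eta\lambda\in(0,\frac12]$, $C\in[1,\infty]$, and $L(w)=|w|$ on $[-1,1]$. For arbitrarily fine token grids, there is a positive affine initialization with $L(w_t)\ge\sqrt{\eta\lambda/6}$ for all $t$.

**Remark 4.5.** Theorem 4.2 also covers nonconvex losses. If $\langle g_t,w_t-y^*\rangle\ge\epsilon$ and $|\langle g_t,y-y^*\rangle|\le G$ for all $y\in K$, the run is $(\frac\epsilon{2G},\frac\epsilon2)$-separated. This applies to star-convex losses with bounded gradients.

### 4.2 Convergence with Weak Weight Decay

For $p=1$, small steps can cancel and leave no record. For $p=2$ the update is multiplicative, and opposite steps leave a second order term behind. These terms accumulate into a full matrix preconditioner.

**Theorem 4.6.** Let $p=2$ and $C<\infty$, and let all initial scores be equal and positive. Put $\Lambda=\ln(4dT/r)$. There is an absolute constant $A$ with the following property. Suppose the tokens are $h$-regular with $h\le r/(A(d+T)^6)$, and
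$$\frac{A(d\Lambda+R)}{T}\le\eta\lambda\le\frac1{ACd\Lambda}.$$
Then no run of $T$ steps is $(r,\epsilon)$-separated.

By (3), for constant $C$ a convex loss is minimized to accuracy $\epsilon$ in $O(d\Lambda(d\Lambda+R))$ steps, where $r=\epsilon/(2V)$. Since $\Lambda$ can be of order $1/(d\eta\lambda)$, the relative error can be exponentially small in this quantity, up to the factor $dT$.

The key step in Appendix D bounds the sum of the squared relative step lengths by $O(d\Lambda)$. Weight decay eventually forces each step to contribute order $\eta\lambda$ to this sum.

### 4.3 Convergence of SGD+WD

Both results below use the setting of Theorem 4.2 with $C<\infty$. We take $0<\epsilon\le V$ and $0<\delta\le\frac12$.

**Corollary 4.7 (Minibatch SGD).** Let $L$ be convex. Suppose each sample gives a subgradient plus fresh noise $\xi$, where $\langle\xi,y-y'\rangle$ is centered and $\sigma$-sub-Gaussian for all $y,y'\in K$. Take $r=\min\{\frac\epsilon{2V},\frac1{2d^2}\}$. There is $T=O(d\ln\frac1r+R)$ such that batches of size
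$$b=\max\Big\{1,\Big\lceil\frac{128\sigma^2}{\epsilon^2}\ln\frac{2(d+1)T}\delta\Big\rceil\Big\}$$
give $\min_{t<T}L(w_t)\le L^*+\epsilon$ with probability at least $1-\delta$.

The total is $\tilde O(d+d\sigma^2/\epsilon^2)$ samples. On the cube, the second term matches the lower bound of Agarwal et al. (2012, Theorem 1 with $\ell_1$-bounded gradients). If sampled loss differences are also unbiased with $\sigma$-sub-Gaussian errors, a held-out batch of size $O(b)$ selects an iterate with error at most $2\epsilon$.

**Corollary 4.8 (Batch size one).** Let $g_t$ be the gradient of $\frac12\langle z_t,w-y^*\rangle^2$ at $w_t$, where $y^*\in K$ and the $z_t\sim N(0,\Sigma)$ are independent. Take $r=\frac18(\delta/T)^{3/2}\sqrt{\epsilon/(dV)}$. Suppose
$$T\ge A'\Big(d\ln\frac{dTV}{\delta\epsilon}+R\Big),$$
where $A'$ depends only on $\eta\lambda$ and $C$. Then, with probability at least $1-\delta$, some $w_t$ with $t<T$ has population loss at most $\epsilon$.

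This holds for every $\Sigma$. In the usual parametrization, the linear convergence rate of accelerated SGD depends polynomially on the condition number (Jain et al., 2018; see also Sharan et al., 2019).

## 5 Conclusion

On one scale invariant attention layer, SGD with weight decay and relative clipping is an optimal first order method for convex problems. The architecture and weight decay together do the work of the step size schedule and the preconditioner.

The results do not reach the memory efficiency that Li et al. (2022a) sought. Some overparametrization is forced by the lower bounds cited in Section 2, but our layer is exponentially wide. Whether a standard architecture of polynomial size has the same guarantee is open. So is the range $1/(d\Lambda)\lesssim\eta\lambda\le\frac12$ for $p=2$. Our bounds concern the best iterate, and we report no experiments.

## References

- Abbe, Sandon (2020). On the universality of deep learning. *NeurIPS*.
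- Agarwal, Bartlett, Ravikumar, Wainwright (2012). Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*.
- Amid, Warmuth (2020). Reparameterizing mirror descent as gradient descent. *NeurIPS*.
- Arora, Li, Lyu (2019). Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*.
- Atkinson, Vaidya (1995). A cutting plane algorithm for convex programming that uses analytic centers. *Math. Program.*
- Borell (1974). Convex measures on locally convex spaces. *Ark. Mat.*
- Borell (1975). Convex set functions in $d$-space. *Period. Math. Hungar.*
- Brascamp, Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Braun, Guzmán, Pokutta (2017). Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*.
- Chen, Peng (2023). Memory-query tradeoffs for randomized convex optimization. *FOCS*.
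- Cover (1991). Universal portfolios. *Math. Finance*.
- Duchi, Hazan, Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.
- Ghai, Lu, Hazan (2022). Non-convex online learning via algorithmic equivalence. *NeurIPS*.
- Goffin, Luo, Ye (1996). Complexity analysis of an interior cutting plane method for convex feasibility problems. *SIAM J. Optim.*
- Gupta, Koren, Singer (2018). Shampoo: preconditioned stochastic tensor optimization. *ICML*.
- Hazan, Agarwal, Kale (2007). Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*
- Jain, Kakade, Kidambi, Netrapalli, Sidford (2018). Accelerating stochastic gradient descent for least squares regression. *COLT*.
- Jin, Liang, Zou (2026). Why Adam can beat SGD: second-moment normalization yields sharper tails. arXiv:2603.03099.
- Kannan, Lovász, Simonovits (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*
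- Levin (1965). On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*
- Z. Li, Bhojanapalli, Zaheer, Reddi, Kumar (2022a). Robust training of neural networks using scale invariant architectures. *ICML*.
- Z. Li, Wang, Lee, Arora (2022b). Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. *NeurIPS*.
- X. Li, Zhou, Xu (2026). Weight-norm criticality: a mechanism for loss spikes induced by the normalization and weight decay. arXiv:2607.21005.
- Lyu, Li, Arora (2022). Understanding the generalization benefit of normalization layers: sharpness reduction. *NeurIPS*.
- Marsden, Sharan, Sidford, Valiant (2022). Efficient convex optimization requires superlinear memory. *COLT*.
- Marsden, O'Carroll, Sidford, Zhang (2025). Isotropic noise in stochastic and quantum convex optimization. *NeurIPS*.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
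- Newman (1965). Location of the maximum on unimodal surfaces. *J. ACM*.
- Russo, Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Sharan, Sidford, Valiant (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.

## A Analysis of the Threshold Example

*Proof of Proposition 4.4.* Take the $N=2n+1$ tokens $v_i=i/n$ with $|i|\le n$. Their mean is $0$ and their second moment is $\mu=\frac{n+1}{3n}>\frac13$. Define $\theta,c>0$ by
$$\theta^2=\frac{1-\beta}{(1+\beta)\mu},\qquad\frac{\eta}{Nc^2}=(1+\beta)\theta.$$
Since $\beta\ge\frac12$, we have $\theta<1$. So the scores $x_i(0)=c(1+\theta v_i)$ are positive, with $w_0=\theta\mu$ and $g_0=1$. The unclipped update is
$$x_i(1)=\beta c(1+\theta v_i)+\frac\eta{Nc}(\theta\mu-v_i)=c(1-\theta v_i).$$
It preserves the norm, so $\|\Delta_0\|^2=(1-\beta^2)\|x(0)\|^2\le2\alpha\|x(0)\|^2$, and clipping is inactive. By symmetry the orbit has period two, and $|w_t|=\theta\mu\ge\sqrt{\alpha/6}$. ∎

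## B Useful Lemmas

### B.1 Sums over Tokens

**Lemma B.1.** Let $D\subset K$ be convex and contain $\mathbb B(z,r)$ with $r\le1$. Let $F$ be a product of $k\ge0$ affine functions that are positive on $D$, extended by zero outside $D$. Write $\mathbb E$ for expectation under the density proportional to $F$, and $\hat{\mathbb E}$ for the average over tokens with weights proportional to $F(v_i)$.

There is an absolute $c_0>0$ such that the following holds for every $\zeta\in(0,\frac12]$. If the tokens are $h$-regular with $h\le c_0\zeta r/(d+k)^6$, then:

1. $\frac1N\sum_iF(v_i)$ is within a factor $1\pm\zeta$ of $\frac1{\mathrm{vol}K}\int F$.
2. $|\hat{\mathbb E}a^q-\mathbb Ea^q|\le\zeta(\mathbb Ea^2)^{q/2}$ for every affine $a$ and $q\in\{1,2,3,4\}$.

*Proof.* Let $\theta=h\sqrt d/r$, so that each cube has diameter $\theta r$. Let $H(y)=(1-\theta)y+\theta z$. For $y\in D$ and $\|e\|\le\theta r$, the point $H(y)+e$ is a convex combination of $y$ and a point of $\mathbb B(z,r)$. So it lies in $D$, and
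$$F(H(y)+e)\ge(1-\theta)^kF(y). \tag{4}$$

For a cube $Q$, let $M_Q=\sup\{F(y):H(y)\in Q\}$. If $M_Q>0$, then $Q\subset D$ and $F\ge(1-\theta)^kM_Q$ on $Q$. Since $\int F\le(\frac h{1-\theta})^d\sum_QM_Q$, we obtain
$$\sum_iF(v_i)\ge(1-h)(1-\theta)^{k+d}\,nh^{-d}\int F.$$
Conversely, let a token $v$ and a point $y$ lie in the same cube. Then (4) gives $F(v)\le(1-\theta)^{-k}F(H(y))$. Averaging over $y$ and summing over the tokens,
$$\sum_iF(v_i)\le(1+h)(1-\theta)^{-k-d}\,nh^{-d}\int F.$$
The same bounds hold for the indicator of $K$. Dividing proves part 1, with relative error $O((d+k)\theta)$.

For part 2, let $M=\sup_D|a|$. The argument above also applies to $F\cdot(a+M)^j$ for $j\le4$. Expanding $a^q=((a+M)-M)^q$ gives
$$|\hat{\mathbb E}a^q-\mathbb Ea^q|=O((d+k)\theta)\,M^q.$$
For $k\ge1$ the function $F^{1/k}$ is concave on $D$. So $\mathbb E$ is a marginal of the uniform distribution on the convex set
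$$\{(y,\xi):y\in D,\ \xi\in[0,F(y)^{1/k}]^k\}.$$
By (F3), $M\le(d+k+2)(\mathbb Ea^2)^{1/2}$, and this also holds for $k=0$. The assumption on $h$ now gives part 2. ∎

### B.2 Angles between Affine Functions

In this subsection, $\mathbb E$ is the uniform average over a convex body $D\subset\mathbb R^d$.

**Lemma B.2.** If $f$ and $g$ are affine and nonnegative on $D$, then $\mathbb E[fg]\ge\frac12\sqrt{\mathbb Ef^2\,\mathbb Eg^2}$.

*Proof.* By continuity and scaling, we may assume that $f,g>0$ on $D$, that $\mathbb Ef^2=\mathbb Eg^2=1$, and that $f\ne g$.

Identify $D$ with the slice $\{\tau=1\}$ of the cone $\Gamma=\{(\tau y,\tau):y\in D,\ \tau>0\}$. Extend $f$ and $g$ to linear forms on $\mathbb R^{d+1}$, and let $D'=\Gamma\cap\{f+g=1\}$. Let $\varphi$ be homogeneous of degree two. Integrating $\varphi e^{-\tau}$ over $\Gamma$ along the rays through each of the two slices gives
$$\int_D\varphi=c\int_{D'}\varphi\,\tau^{-(d+3)},$$
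where $c$ does not depend on $\varphi$.

Give $D'$ the density proportional to $\tau^{-(d+3)}$, and let $X=f-g\in[-1,1]$. Taking $\varphi$ to be $(f+g)^2$, $f^2-g^2$ and $(f-g)^2$ shows that $X$ has mean zero and second moment $\mathbb E(f-g)^2/\mathbb E(f+g)^2$.

By (F5), $X$ is unimodal. Khinchine's representation of unimodal laws says that $X$ is distributed as $(1-U)m+UZ$. Here $m$ is a mode, $U$ is uniform on $[0,1]$, and $Z\in[-1,1]$ is independent of $U$. The zero mean forces $\mathrm EZ=-m$, so
$$\mathrm EX^2=\tfrac13\big(m^2+m\,\mathrm EZ+\mathrm EZ^2\big)\le\tfrac13.$$
Thus $2-2\mathbb E[fg]\le\frac13(2+2\mathbb E[fg])$, which is the claim. ∎

**Lemma B.3.** Let $f,g$ be affine, with $f\ge0$ on $D$ and $\mathbb Ef^2=\mathbb Eg^2=1$. If $\mathbb E[fg]\le\frac12-\gamma$ for some $\gamma\in(0,1]$, then $\{g\le0\}$ occupies at least a fraction $(2\gamma/(3A_0^2))^2$ of $D$.

*Proof.* Let $q$ be that fraction and put $\omega=A_0^2\sqrt q$. We may assume $\omega<1$. By Cauchy–Schwarz and (F2), both $\mathbb E[f^2\mathbf 1_{g\le0}]$ and $\mathbb E[g^2\mathbf 1_{g\le0}]$ are at most $\omega$. Apply Lemma B.2 on $D\cap\{g\ge0\}$ and Cauchy–Schwarz on the rest. This gives $\mathbb E[fg]\ge\frac12(1-\omega)-\omega$, and so $\omega\ge2\gamma/3$. ∎

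## C Omitted Proofs for Strong Weight Decay

*Proof of Theorem 4.2.* Let $e_t(y)=\langle g_t,w_t-y\rangle$ and $Z_t=\sum_ix_i(t)_+$. Define affine functions and convex sets by
$$f_{t+1}=\beta f_t+\frac{\eta\kappa_t}{Z_t}e_t,\qquad D_0=K,\qquad D_{t+1}=D_t\cap\{f_{t+1}>0\}.$$
By (1) and induction, $x_i(t)=f_t(v_i)>0$ when $v_i\in D_t$, and $x_i(t)\le0$ otherwise. Since $e_t>0$ on $Y$, we have $Y\subset D_t$ for all $t\le T$. In particular, $D_t$ contains a ball of radius $r$.

Let $N_t$ be the number of tokens in $D_t$. Let $\hat{\mathbb E}_t$ be the average over these tokens, and $\mathbb E_t$ the uniform average over $D_t$. Put
$$\gamma=\tfrac14\big(\tfrac12-\beta\big),\qquad\chi=\tfrac12-2\gamma>\beta,\qquad\zeta=\gamma/2\le\tfrac1{16}.$$
For large $A$, Lemma B.1 applies with $k=0$ and this $\zeta$. By polarization, all affine $a,a'$ satisfy
$$\big|\hat{\mathbb E}_t[aa']-\mathbb E_t[aa']\big|\le\zeta\sqrt{\mathbb E_ta^2\,\mathbb E_ta'^2}. \tag{5}$$

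The definition of $w_t$ gives $\hat{\mathbb E}_t[f_te_t]=0$. So the cosine of the angle between $f_t$ and $f_{t+1}$ under $\hat{\mathbb E}_t$ is
$$\frac{\beta\sqrt{m_t}}{\sqrt{\beta^2m_t+\|\Delta_t\|^2}}.$$
Call step $t$ *long* if this cosine is at most $\chi$, and *short* otherwise.

**Long steps.** By (5), the cosine under $\mathbb E_t$ is at most $\chi+2\zeta=\frac12-\gamma$. By Lemma B.3, the step removes a fraction $\Omega(\gamma^2)$ of the volume of $D_t$. Since $\mathrm{vol}D_T\ge r^d\,\mathrm{vol}K$, the number of long steps is
$$n_{\rm long}=O\big(\gamma^{-2}d\ln\tfrac1r\big). \tag{6}$$

**Short steps.** A short step has $\beta^2m_t+\|\Delta_t\|^2\le(\beta/\chi)^2m_t$. Therefore
$$\|x(t+1)\|^2\le(\beta/\chi)^2\|x(t)\|^2,\qquad m_{t+1}\le(\beta/\chi)^2m_t,\qquad\|\Delta_t\|\le\sqrt{m_t}. \tag{7}$$
A clipped step has $\|\Delta_t\|^2\ge2\alpha m_t\ge(1-\beta^2)m_t$. Its cosine is then at most $\beta$, so it is long. Thus short steps are unclipped. For an unclipped step, $Z_t\le\sqrt{N_tm_t}$ gives
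$$\|\Delta_t\|=\frac{\eta\,(N_t\hat{\mathbb E}_te_t^2)^{1/2}}{Z_t}\ge\frac{\eta\,(\hat{\mathbb E}_te_t^2)^{1/2}}{\sqrt{m_t}}. \tag{8}$$
Since $\sup_{D_t}e_t\ge\epsilon$, (F3) and (5) give $(\hat{\mathbb E}_te_t^2)^{1/2}\ge\epsilon/(2d+4)$. By (7) and (8), every short step satisfies
$$m_t\ge m_*:=\frac{\eta\epsilon}{2d+4}. \tag{9}$$

**Counting when $C<\infty$.** By (2), a long step multiplies $\|x\|^2$ by at most $1+2C$. Suppose there are $n_{\rm short}\ge1$ short steps. Applying (9) to the last one gives
$$m_*\le\|x(0)\|^2\,(1+2C)^{n_{\rm long}}\,(\beta/\chi)^{2(n_{\rm short}-1)}.$$
Hence $n_{\rm short}=O(n_{\rm long}+\ln(2d)+R)$. Together with (6), this proves the first bound.

**Counting when $C=\infty$.** Apply Lemma B.2 to $f_t$ and the constant function $1$. With (5), this gives $Z_t\ge\frac13\sqrt{N_tm_t}$. The equality in (8) then yields
$$m_{t+1}\le m_t+\frac{9\eta^2G^2}{m_t}.$$
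Consider a maximal block of $j$ consecutive long steps starting at time $t_0$. By (2), $m_t\ge\beta^{2j}m_{t_0}$ throughout the block, so
$$\frac{m_{t_0+j}}{m_{t_0}}\le1+9j\beta^{-2j}\Big(\frac{\eta G}{m_{t_0}}\Big)^2.$$
If $t_0>0$, the preceding step is short, and so $m_{t_0}\ge\beta^2m_*$. The block therefore raises $\ln m$ by $O(j+\ln\frac{2dG}\epsilon)$. A block starting at $t_0=0$ adds at most a further $2\ln_+\frac{\eta\epsilon}{m_0}$.

There are at most $n_{\rm long}$ blocks. Each short step starts from $m_t\ge m_*$ and lowers $\ln m$ by at least $2\ln(\chi/\beta)$. Since $m_0=\|x(0)\|^2$, the second bound follows from (6). ∎

## D Omitted Proofs for Weak Weight Decay

*Proof of Theorem 4.6.* Suppose the run is separated, and fix a ball $\mathbb B(z,r)\subset Y$. Define
$$u_t=\frac{2\eta\kappa_t}{\beta m_t}\,g_t,\qquad\ell_t(y)=1+\langle u_t,w_t-y\rangle,\qquad f_t=\prod_{\tau<t}(\ell_\tau)_+.$$
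By (1), $x_i(t)_+=\beta^tx_i(0)f_t(v_i)$. Separation gives $\ell_t\ge1$ on $Y$.

Let $\hat{\mathbb E}_t$ and $\mathbb E_t$ be the token average and the continuous average on $K$, both weighted by $f_t^2$. Then $w_t$ is the mean under $\hat{\mathbb E}_t$, and $\mathbb E_t$ is log-concave. For large $A$, Lemma B.1 applies to $f_t^2$ for every $t\le T$, with $\zeta=1/(2A_0)$. Put
$$s_t^2=\hat{\mathbb E}_t(\ell_t-1)^2=\frac{\|\Delta_t\|^2}{\beta^2m_t},\qquad S_t=\sum_{\tau<t}s_\tau^2.$$
From (2) we obtain
$$1\le\frac1N\sum_if_t(v_i)^2=\frac{m_t}{\beta^{2t}m_0}\le\frac{\|x(t)\|^2}{\beta^{2t}\|x(0)\|^2}\le e^{S_t}. \tag{10}$$

**Claim D.1.** *For all $t<T$, we have $s_t^2\le16C\alpha$. On clipped steps, $s_t^2\ge2\alpha$.*

*Proof.* The second statement is immediate from (2). For the first, we prove by induction that $m_t\ge\frac12\|x(t)\|^2$. This holds at $t=0$. If it holds at $t$, then (2) and $\beta\ge\frac12$ give $s_t^2\le16C\alpha$. By (F2) and Lemma B.1,
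$$\hat{\mathbb E}_t[\ell_t^2\mathbf 1_{\ell_t<0}]\le\hat{\mathbb E}_t(\ell_t-1)^4=O(s_t^4),$$
which is at most $s_t^2/2$ when $A$ is large. Hence
$$\|x(t+1)\|^2-m_{t+1}\le\beta^2\big(\|x(t)\|^2-m_t+\tfrac12s_t^2m_t\big)\le\tfrac12\|x(t+1)\|^2.\qquad\blacksquare$$

Call an earlier step *loose* at time $t$ if it belongs to
$$E_t=\{\tau<t:\ell_\tau(w_t)>24\}.$$
The remaining steps act as a preconditioner.

**Claim D.2.** *There is an absolute $A_1\ge1$ such that*
$$s_t^2\le A_1\,u_t^\top\Big(d^{-2}I+\sum_{\tau<t,\ \tau\notin E_t}u_\tau u_\tau^\top\Big)^{-1}u_t.$$

*Proof.* Let $\tau<t$ with $\tau\notin E_t$. Then $\hat{\mathbb E}_t\ell_\tau=\ell_\tau(w_t)\le24$, and $\ell_\tau\ge0$ on the support of $f_t$. By (F2) and Lemma B.1,
$$(\mathbb E_t\ell_\tau^2)^{1/2}\le A_0\big(24+\zeta(\mathbb E_t\ell_\tau^2)^{1/2}\big).$$
So $(\mathbb E_t\ell_\tau^2)^{1/2}\le48A_0$.

The potential $U=-\ln f_t^2$ has Hessian $2\sum_{\tau<t}u_\tau u_\tau^\top/\ell_\tau^2$. Take any combination $a=\sum_{\tau\notin E_t}c_\tau u_\tau$. By Cauchy–Schwarz,
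$$a^\top(\nabla^2U+\nu I)^{-1}a\le\tfrac12\sum_\tau c_\tau^2\ell_\tau^2\qquad\text{for every }\nu>0.$$
Apply (F4) to $U+\frac\nu2\|y\|^2$ and let $\nu\to0$. The variance of $\langle a,y\rangle$ under $\mathbb E_t$ is thus $O(\|c\|^2)$. Since $K\subset\mathbb B(0,d)$, the variance of $\langle u_t-a,y\rangle$ is at most $d^2\|u_t-a\|^2$.

Now $s_t^2$ is the variance of $\langle u_t,y\rangle$ under $\hat{\mathbb E}_t$. By Lemma B.1, it is at most twice the variance under $\mathbb E_t$. Therefore
$$s_t^2=O\Big(\min_c\Big\{\|c\|^2+d^2\big\|u_t-\textstyle\sum_\tau c_\tau u_\tau\big\|^2\Big\}\Big).$$
This ridge regression minimum equals the quadratic form in the claim. ∎

Set $B=13A_1d\Lambda$. We will use the following observation three times. Suppose $S_t\le B+1$, and $f_t^2\ge M$ on some ball of radius $r/4$ inside $K$. Then (10) and Lemma B.1 give
$$M\le2e^{B+1}(4d/r)^d\le e^{3B}. \tag{11}$$

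**Claim D.3.** $S_T\le B$.

*Proof.* Otherwise, let $t_1\le T$ be the first time with $S_{t_1}>B$. By Claim D.1, $S_{t_1}\le B+1$. Since $\ell_\tau\ge1$ on $\mathbb B(z,r)$, we have
$$\max\{1,\tfrac12\ell_\tau(z)\}\le\ell_\tau(y)\le\tfrac32\ell_\tau(z)\qquad\text{for }y\in\mathbb B(z,r/2). \tag{12}$$

*Few steps are loose.* Let $J=\{\tau<t_1:\ell_\tau(z)>4\}$. By (12), $f_{t_1}^2\ge4^{|J|}$ on $\mathbb B(z,r/2)$. So (11) gives $|J|\le3B$.

Fix $t<t_1$. By Jensen's inequality and (10),
$$\ln f_t(w_t)\ge\hat{\mathbb E}_t\ln f_t\ge\tfrac12\ln\Big(\frac1N\sum_if_t(v_i)^2\Big)\ge0.$$
The middle inequality holds because a distribution on $N$ points has entropy at most $\ln N$.

For $y\in\mathbb B(z,r/2)$ and $\tau<t$, the AM–GM inequality gives
$$\ell_\tau\Big(\frac{y+w_t}2\Big)^2\ge\ell_\tau(y)\,\ell_\tau(w_t).$$
If $\tau\in E_t\setminus J$, then $\ell_\tau(w_t)\ge4\ell_\tau(y)$ by (12), and this inequality improves by a factor $25/16$. Multiplying over $\tau<t$,
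$$f_t\Big(\frac{y+w_t}2\Big)^2\ge(25/16)^{|E_t\setminus J|}.$$
These midpoints fill a ball of radius $r/4$ inside $K$, so (11) gives $|E_t\setminus J|\le7B$.

Put $k=\min\{\lceil10B\rceil,T\}$. We have shown that $|J|\le k$, and that $|E_t|\le k$ for all $t<t_1$. For large $A$, Claim D.1 also gives $s_t^2\le1/k$.

*Summing the steps.* We combine the bucket argument of Russo and Van Roy (2013) with the determinant potential used by Hazan et al. (2007). Keep $2k$ matrices $M_j$, each initially equal to $I/(2kd^2)$. At each time $t<t_1$ with $t\notin J$, set
$$q_t=\max_j\,u_t^\top M_j^{-1}u_t,$$
and then add $u_tu_t^\top$ to a matrix that attains the maximum.

Just before this addition, at least $k$ of the matrices contain no term with index in $E_t$. Let $M$ be the sum of $k$ of them. Then $M$ is dominated by the matrix in Claim D.2. Convexity of the matrix inverse gives $u_t^\top M^{-1}u_t\le q_t/k$. Therefore
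$$s_t^2\le\frac{A_1}k\min\{q_t,1\}\le\frac{2A_1}k\ln(1+q_t).$$

The addition multiplies one determinant by $1+q_t$. For $t\notin J$ we have $\|u_t\|\le\ell_t(z)/r\le4/r$. So each of the $2k$ determinants grows in total by a factor of at most
$$(1+32d^2T^2/r^2)^d\le e^{3d\Lambda}.$$
Consequently
$$S_{t_1}\le\frac{|J|}k+\frac{2A_1}k\cdot2k\cdot3d\Lambda\le1+12A_1d\Lambda\le B,$$
which contradicts the choice of $t_1$. ∎

We can now finish the proof. If step $t$ is unclipped, then $\ell_t(z)\ge2\eta\epsilon/m_t$. By (12), $f_{t+1}\ge\eta\epsilon/m_t$ on $\mathbb B(z,r/2)$. So (11), (10) and Claim D.3 give
$$\eta\epsilon\,e^{-3B/2}\le m_t\le e^{B-2\alpha t}\|x(0)\|^2.$$
Thus every unclipped step has $2\alpha t\le\frac52B+R$.

For large $A$ we have $\alpha T>3B+R$, so every step with $t\ge T/2$ is clipped. There are at least $T/3$ such steps. Claim D.1 then gives $S_T\ge\frac23\alpha T>B$, which contradicts Claim D.3. ∎

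## E Omitted Proofs for SGD+WD

In both proofs, $Y=y^*+r(K-y^*)$.

*Proof of Corollary 4.7.* Let $T$ be the smallest integer exceeding the bound of Theorem 4.2 for $(r,\epsilon/4)$-separated runs. Let $\bar\xi_t$ be the noise in batch $t$.

The body $K$ contains $0$ and the standard basis vectors. So, given the past, $\langle\bar\xi_t,w_t-y^*\rangle$ and the $d$ coordinates of $\bar\xi_t$ are all $\sigma/\sqrt b$-sub-Gaussian. With probability at least $1-\delta$, all these $(d+1)T$ quantities are at most $\epsilon/8$ in absolute value. On that event, every $y\in Y$ satisfies
$$|\langle\bar\xi_t,w_t-y\rangle|\le\frac\epsilon8+2dr\sqrt d\cdot\frac\epsilon8\le\frac\epsilon4.$$
If all $T$ iterates had loss above $L^*+\epsilon$, the run would be $(r,\epsilon/4)$-separated. This contradicts Theorem 4.2. ∎

*Proof of Corollary 4.8.* Write $z_t=\Sigma^{1/2}\xi_t$ with $\xi_t$ standard Gaussian. Put
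$$X_t=\langle z_t,w_t-y^*\rangle,\qquad a=\frac{\delta\sqrt\epsilon}{2T}.$$
If $L(w_t)>\epsilon$, then $X_t$ is conditionally Gaussian with variance above $2\epsilon$. In that case $|X_t|<a$ has probability at most $\delta/(2T)$. By Markov's inequality, $\|\xi_t\|^2>2dT/\delta$ also has probability at most $\delta/(2T)$.

With probability at least $1-\delta$, none of these events occurs for $t<T$. Then every $y\in Y$ satisfies
$$|\langle z_t,y-y^*\rangle|\le r\sqrt{2V}\,\|\xi_t\|\le a/2.$$
So at each step with $L(w_t)>\epsilon$,
$$\langle g_t,w_t-y\rangle=X_t^2-X_t\langle z_t,y-y^*\rangle\ge a^2/2.$$
If all $T$ iterates had loss above $\epsilon$, the run would be $(r,a^2/2)$-separated. Theorem 4.2 would then give $T=O\big(d\ln\frac{dTV}{\delta\epsilon}+R\big)$, which is false when $A'$ is large enough. ∎
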